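# Simultaneous phaseless sampling for causal signals in shift-invariant spaces: the sharp worst-case density under the generalized Haar condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a complex-valued generator that vanishes outside $(0,s)$, $s\ge3$, and satisfies the generalized Haar condition (GHC). Li and Sun proved that a *fixed* nonseparable causal (NC) signal in the shift-invariant space $V(\phi)$ is almost surely determined by three random phaseless samples per unit interval. We ask how many samples are needed when one set has to determine *all* NC signals. In the worst case over GHC-generators the answer is exactly $s+2$. For every GHC-generator, $s+2$ random samples per unit interval suffice with probability $1$. Conversely, for every $s\ge3$ we construct a smooth GHC-generator for which any such set, random or deterministic, has at least $s+2$ points in each interval $(n,n+1)$, $n\ge s$. We also show that every GHC-generator requires density at least $4-3/s$, and that density $4$ suffices for a class containing the truncated Gaussian chirps. All results concern uniqueness from exact samples.

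**Index Terms.** Phaseless sampling, complex-generated shift-invariant space, generalized Haar condition, sampling density, lower bound.

## I. Introduction

In phase retrieval a signal has to be identified, up to a unimodular scalar, from the moduli of linear measurements. When the measurements are point evaluations, the problem is called *phaseless sampling* (PLS), and its basic cost is the number of samples per unit time. We study this cost in the shift-invariant space (SIS)
$$V(\phi)=\Big\{\sum_{k\in\mathbb Z}c_k\phi(\cdot-k):\ \{c_k\}\in\ell^2\Big\}.$$
Throughout, $s\ge3$ is an integer and $\phi:\mathbb R\to\mathbb C$ is a Borel function vanishing outside $(0,s)$.

A signal is *causal* if $c_k=0$ for $k<0$ and $c_0\ne0$. The causal signals form the set $V_{\rm ca}(\phi)$. A signal $f$ is *separable* if $f=f_1+f_2$ with nonzero $f_1,f_2\in V(\phi)$ and $f_1f_2\equiv0$. We abbreviate "nonseparable and causal" to NC. The *sampling density* (SD) of $X\subset[0,\infty)$ is the limit of $\#(X\cap[a,a+r])/r$ as $r\to\infty$, when it exists uniformly in $a\ge0$.

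### A. Related work

For real signals and a continuous real generator with the full spark property, Chen, Cheng, Q. Sun and Wang [2] showed that SD $s$ suffices for all nonseparable signals and that SD at least $1$ is necessary. W. Sun [3] characterized the PLS sets of real spline spaces, where the critical density is $2$ in every degree. Density above $2$ also suffices for real signals when the generator is a Gaussian [4] or a totally positive function of Gaussian type [5].

For complex signals and a real generator with a spanning property, Chen and Wang [6] used SD $s(s+1)/2$ for recovery up to a unimodular scalar and conjugation. Complex generators were treated by Li and W. Sun [1], whose paper is our starting point.

In $\mathbb C^N$, the threshold for recovering almost every vector is $2N$ measurements (see [7]), and $4N-4$ generic measurements recover all vectors [8]. In that setting, passing from almost every signal to all signals costs less than a factor of two.

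### B. Motivation

*1) One signal versus all signals.* Put $\phi_k(t)=\phi(t+k)$ for $t\in(0,1)$ and $0\le k\le s-1$. A signal with coefficients $c_k$ satisfies
$$f(n+t)=\sum_{k=0}^{s-1}c_{n-k}\phi_k(t),\qquad t\in(0,1).\tag{1}$$

**Definition I.1** ([1])**.** The function $\phi$ is a *GHC-generator* if every nontrivial real linear combination of the $2s-1$ functions
$$|\phi_0|^2,\qquad \Re(\phi_k\bar\phi_0),\quad \Im(\phi_k\bar\phi_0)\quad(1\le k\le s-1)$$
is nonzero almost everywhere (a.e.) on $(0,1)$.

By [1, Section II-C], each NC signal of a GHC-generator is determined with probability $1$ by three independent uniform samples per unit interval. The exceptional event depends on the signal. A sampling device, once built, uses the same points for every input, so the following stronger property is also needed.

**Definition I.2.** A set $X\subset\mathbb R$ is a *simultaneous PLS set* for $\phi$ if, for every NC signal $f$ and every $g\in V_{\rm ca}(\phi)$, the equality $|f|=|g|$ on $X$ implies $g=\lambda f$ with $|\lambda|=1$.

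We determine how far the theorem of [1] can be strengthened in this direction.

*2) An index for the zero sets of products.* Let $W$ be the complex span of $\phi_0,\dots,\phi_{s-1}$. It is standard that a difference $|g|^2-|f|^2$ can be written as $\Im(u\bar v)$, with $u=f+g$ and $v=\mathbf i(f-g)$ (cf. [9]). The GHC describes the zeros of this product only when $v$ is a multiple of $\phi_0$. For any $v\in W$ and any $E\subset(0,1)$ of positive measure, define the real vector space
$$R_E(v)=\{u\in W:\ \Im(u\bar v)=0\ \text{a.e. on }E\}.$$

**Definition I.3.** The index $\rho(\phi)$ is the maximum of $\dim_{\mathbb R}R_E(v)$ over all such $E$ and all $v\ne0$.

Proposition II.1 will show that $\rho(\phi)\le s$ for every GHC-generator.

### C. Typical generators of small index

Suppose that the $s^2$ products $\phi_j\bar\phi_k$ are linearly independent on every set of positive measure. If $u=\sum u_k\phi_k$ lies in $R_E(v)$, where $v=\sum v_k\phi_k\neq0$, then $u_j\bar v_k=v_j\bar u_k$ for all $j,k$. Hence $u\in\mathbb Rv$. So $\phi$ is a GHC-generator with $\rho(\phi)=1$.

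An example is the truncated Gaussian chirp
$$\phi(x)=e^{-(a+\mathbf ib)x^2}\chi_{(0,s)}(x),\qquad a>0,\ b\in\mathbb R\setminus\{0\}.$$
Here $\phi_j\bar\phi_k/|\phi_0|^2$ is a nonzero multiple of $e^{-2(a(j+k)+\mathbf ib(j-k))t}$, and these exponents are distinct.

### D. Contributions

(i) For every GHC-generator, $s+2$ random points per unit interval form a simultaneous PLS set with probability $1$. More precisely, SD $\max\{4,\rho(\phi)+2\}$ is attainable (Theorem II.2).

(ii) For every $s\ge3$ there is a smooth GHC-generator for which every simultaneous PLS set has at least $s+2$ points in each interval $(n,n+1)$, $n\ge s$ (Theorem III.1). So the number $s+2$ in (i) cannot be lowered, even by designing the points.

(iii) Every GHC-generator requires SD at least $4-3/s$ (Proposition III.2). Thus for $s\ge4$, no realization of the sampling scheme of [1] determines all NC signals.

### E. Highlights

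*1) The cost of treating all signals is unbounded.* For the generator in (ii), SD $3$ almost surely recovers any given NC signal, while SD $s+2$ is needed for all of them. We know of no published lower bound for PLS in a univariate SIS that grows without bound with the support length.

*2) One interval of delay attains the worst-case optimum.* The recursion in [1] finds $c_n$ from the earlier coefficients and the samples in $(n,n+1)$. Any rule of this kind that works for all NC signals needs $2s-1$ samples per interval (Remark III.7). Using the next interval as well lowers the number to $s+2$ (Proposition II.3). By (ii), longer delays gain nothing in the worst case.

### F. Organization

Section II gives the upper bounds and Section III the lower bounds. Section IV concludes. The technical lemmas are proved in the Appendix.

## II. Simultaneous PLS of causal signals by random samples

### A. Preliminaries on GHC-generators

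Call a set of integers *linked* if its consecutive elements differ by at most $s-1$. Part (c) below is the usual gap criterion (cf. [1], [2]).

**Proposition II.1.** *Let $\phi$ be a GHC-generator.*

*(a) Every nontrivial complex combination of $\phi_0,\dots,\phi_{s-1}$ is nonzero a.e. Moreover, $\Im(w\bar\phi_0)\ne0$ a.e. for every $w\in W\setminus\mathbb R\phi_0$.*

*(b) $R_E(\phi_0)=\mathbb R\phi_0$ for every $E$ of positive measure, and $\rho(\phi)\le s$.*

*(c) A nonzero signal is nonseparable if and only if $\{k:c_k\ne0\}$ is linked.*

*Proof.* For $w=\sum w_k\phi_k$, the GHC says that $\Im(w\bar\phi_0)\ne0$ a.e. unless $\Im w_0=w_1=\dots=w_{s-1}=0$. Applying this to $w$ and to $\mathbf iw$ gives (a) and the first claim of (b).

If $v\ne0$ and both $u$ and $\mathbf iu$ lie in $R_E(v)$, then $u\bar v=0$ a.e. on $E$, so $u=0$. Hence $2\dim_{\mathbb R}R_E(v)\le2s$.

If the coefficient support is not linked, splitting it at a gap separates the signal. Conversely, suppose that $f=f_1+f_2$ with $f_1,f_2$ nonzero and $f_1f_2\equiv0$. By (1) and (a), no $s$ consecutive indices carry nonzero coefficients of both $f_1$ and $f_2$. Their coefficient supports are therefore at distance at least $s$, and their union is not linked. $\square$

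### B. Random sampling for all NC signals

Given positive integers $m_n$, let
$$X=\{n+t_{n,i}:\ n\ge0,\ 1\le i\le m_n\},\tag{2}$$
where the $t_{n,i}$ are independent and uniformly distributed on $(0,1)$.

**Theorem II.2.** *Let $\phi$ be a GHC-generator. Suppose that $m_n\ge\max\{4,\rho(\phi)+2\}$ for all $n\ge1$, and that $m_n\ge5$ for infinitely many $n$. Then $X$ is a simultaneous PLS set with probability $1$. In particular, this holds for every GHC-generator when $m_0=1$ and $m_n=s+2$ for $n\ge1$.*

*Proof.* See Section II-D. $\square$

If $\rho(\phi)\le2$, we may take $m_n=5$ when $n$ is a power of two and $m_n=4$ otherwise. This gives SD $4$.

The next proposition is a local version of the theorem.

**Proposition II.3.** *Let $\phi$ be a GHC-generator. Almost every pair $(\Gamma,\Gamma')$ of $(s+2)$-point subsets of $(0,1)$ has the following property. Let $n\ge1$, let $f$ be NC, and let $g\in V_{\rm ca}(\phi)$ have the same coefficients as $f$ at all indices below $n$. If $|f|=|g|$ on $(n+\Gamma)\cup(n+1+\Gamma')$, then the $n$th coefficients also agree.*

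*Consequently, $\phi$ has a simultaneous PLS set of SD $s+2$ that is $2$-periodic on $[0,\infty)$.*

*Proof.* See Section II-E. $\square$

### C. Lemmas for Theorem II.2

All dimensions in this section are real. The first lemma adapts the dimension count of [10], [11] to functions that are only measurable in the sampling variable.

**Lemma II.4.** *Let $Y\subset\mathbb R^N$ be semialgebraic with $\dim Y<M$. Let $F_1(y,t),\dots,F_M(y,t)$ be real polynomials in $y$ whose coefficients are Borel functions of $t\in(0,1)$. Call $y$ regular if every $F_j(y,\cdot)$ is nonzero a.e. Then for almost every $(t_1,\dots,t_M)$, no regular $y\in Y$ satisfies $F_j(y,t_j)=0$ for all $j$.*

*Proof.* See Section V-A. $\square$

The second lemma lets us avoid any analyticity assumption on $\phi$.

**Lemma II.5.** *Let $Q$ be a finite-dimensional space of measurable functions on $(0,1)$. There is a countable family $\mathcal E$ of sets of positive measure such that every $h\in Q$ vanishing on a set of positive measure vanishes a.e. on some $E\in\mathcal E$.*

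*Proof.* Let $Q_E$ be the subspace of functions vanishing a.e. on $E$. Call a set $E$ of positive measure homogeneous if $Q_{E'}=Q_E$ for all $E'\subset E$ of positive measure. Every set of positive measure contains a homogeneous one: take a subset of positive measure that maximizes $\dim Q_E$. A maximal disjoint family of homogeneous sets is therefore countable and covers $(0,1)$ up to a null set. This family has the required property. $\square$

Consider complex sequences $a=(a_k)_{k\ge1-s}$ and $b=(b_k)_{k\ge 1-s}$. Call $(a,b)$ *admissible* if
$$(a_{1-s},\dots,a_{-1})\ne0,\qquad b_k=0\ \ (k<0),\qquad b_0=1.$$
For $j\ge0$ put
$$u_j=\sum_{k=0}^{s-1}a_{j-k}\phi_k,\qquad v_j=\sum_{k=0}^{s-1}b_{j-k}\phi_k,\qquad h_j=\Im(u_j\bar v_j).\tag{3}$$

**Lemma II.6.** *Let $\phi$ be a GHC-generator and $m=\max\{4,\rho(\phi)+2\}$. Let $L\ge1$, and let $M_0,\dots,M_{L-1}\ge m$ be integers with*
$$M_0+\dots+M_{L-1}>4L+2s-6.\tag{4}$$
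*For almost every choice of $M_j$-point sets $\Gamma_j\subset(0,1)$, no admissible pair satisfies $h_j=0$ on $\Gamma_j$ for all $0\le j<L$.*

*Proof.* See Section V-B. $\square$

### D. Proof of Theorem II.2

For each $n\ge1$ choose $L=L(n)$ so that (4) holds with $M_j=m_{n+j}$. This is possible because $\sum_j(m_{n+j}-4)=\infty$. With probability $1$, the conclusion of Lemma II.6 holds for every $n\geq1$ with $\Gamma_j=\{t_{n+j,i}\}_i$, and all values $\phi_0(t_{n,i})$, $n\ge 0$, are nonzero. Fix such an outcome. It does not depend on any signal.

Let $f$ be NC and $g\in V_{\rm ca}(\phi)$, with coefficients $c_k$ and $c_k'$, and let $|f|=|g|$ on $X$. A sample in $(0,1)$ gives $|c_0|=|c_0'|$. After multiplying $g$ by a unimodular scalar, we may assume that $c_0=c_0'$. Suppose that $f\ne g$, and let $n\ge1$ be the first index with $\delta:=c_n-c_n'\ne0$.

First assume that $c_{n-s+1}=\dots=c_{n-1}=0$. Since $c_0\ne0$, Proposition II.1(c) gives $c_n=0$. Then $f(n+t)=0$ and $g(n+t)=-\delta\phi_0(t)$ on $(0,1)$, which contradicts any sample in $(n,n+1)$.

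So one of $c_{n-s+1},\dots,c_{n-1}$ is nonzero, and
$$a_k=\frac{c_{n+k}+c'_{n+k}}{\mathbf i\delta},\qquad b_k=\frac{c_{n+k}-c'_{n+k}}{\delta}$$
form an admissible pair. By (1) and (3),
$$h_j(t)=|\delta|^{-2}\big(|g(n+j+t)|^2-|f(n+j+t)|^2\big).$$
Thus $h_j$ vanishes on $\Gamma_j$ for $0\le j<L$, contrary to Lemma II.6. Hence $f=g$.

The last assertion of the theorem follows from $\rho(\phi)\le s$ and $s+2\ge5$. $\square$

### E. Proof of Proposition II.3

For $L=2$ and $M_0=M_1=s+2$, condition (4) reads $2s+4>2s+2$. The exceptional null set in Lemma II.6 does not depend on $n$, so the argument of Section II-D proves the first assertion.

Now choose $\Gamma,\Gamma'$ so that both $(\Gamma,\Gamma')$ and $(\Gamma',\Gamma)$ have this property and $\phi_0$ has no zero in $\Gamma$. Place $\Gamma$ in the even unit intervals and $\Gamma'$ in the odd ones. The first interval determines $|c_0|$, and induction on $n$ completes the proof. $\square$

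## III. Lower bounds for simultaneous PLS

### A. Sharpness of the density $s+2$

**Theorem III.1.** *For every $s\ge3$ there is a GHC-generator $\phi$, vanishing outside $(0,s)$, with the following property. For every integer $n\ge s$ and every $\Gamma\subset(n,n+1)$ with $\#\Gamma\le s+1$, there are NC signals $f,g$, not scalar multiples of each other, such that*
$$|f|=|g|\quad\text{on}\quad\Gamma\cup\big(\mathbb R\setminus(n,n+1)\big).$$
*Hence every simultaneous PLS set has at least $s+2$ points in each interval $(n,n+1)$, $n\ge s$.*

*The shifts of $\phi$ form a Riesz basis of $V(\phi)$. The generator can be taken $C^\infty$, or piecewise polynomial with integer knots and any prescribed finite smoothness.*

*Proof.* See Section III-D. $\square$

A smaller bound holds for all GHC-generators.

**Proposition III.2.** *For any GHC-generator, every simultaneous PLS set has at least $4s-3$ points in each interval $(n,n+s)$, $n\ge s$. Its SD, if it exists, is at least $4-3/s$.*

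*Proof.* See Section III-E. $\square$

### B. Construction of the generator

We need many pairs of signals $u,v$ for which $u\bar v$ is real on all of $(n+1,\infty)$. We arrange that their pieces on successive unit intervals alternate between two real spaces of polynomials, in each of which the quotient of any two nonzero elements is real.

Put $d=s-1\ge2$. Let $P_k$ and $P_k^{\mathbb R}$ be the complex and real polynomials in $x$ of degree at most $k$. For $\kappa>0$ and real $\sigma$, define
$$p=\kappa+x^{d-1},\qquad q=x^d,\qquad\psi=p+\mathbf iq,$$
$$F_\sigma=\kappa+\sigma\kappa x+x^{d-1}+x^{d+1}.$$
The polynomials $p$ and $q$ are coprime. For real $x$ we have $(x-\mathbf i)\bar\psi=\kappa x-\mathbf iF_0$, and hence
$$\Im\big((-1+\mathbf i\sigma)(x-\mathbf i)\bar\psi\big)=F_\sigma.\tag{5}$$

**Lemma III.3.** *There are $\kappa>0$ and a bounded open interval $J$ with the following property. For any $d+2$ points of $J$ there is a nonzero polynomial*
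$$G=F_\sigma r+\lambda_1p+\lambda_2q,\qquad r\in P_{d-1}^{\mathbb R},\quad\sigma,\lambda_1,\lambda_2\in\mathbb R,\tag{6}$$
*that vanishes at all of them.*

*Proof.* See Section V-C. $\square$

For fixed $\sigma$, linear algebra supplies only $d+1$ prescribed zeros. The last zero is obtained by varying $\sigma$. Fix $\kappa$ and $J$ as in the lemma.

For a rational function $R$ without a pole at $0$, let $[R]$ be its Taylor polynomial at $0$ through order $d-1$. Define the linear map $T:P_d\to P_{d-1}$ by
$$Tw=\left[\frac{p(x)\,x^dw(1/x)}{1+x^2}\right].$$
It sends real polynomials to real polynomials, and $T1=0$. For $\varepsilon>0$ put
$$\Lambda w=\varepsilon e^{\mathbf i\pi/4}(x-\mathbf i)Tw,\qquad U=P_d^{\mathbb R},\qquad U'=e^{\mathbf i\pi/4}(x-\mathbf i)P_{d-1}^{\mathbb R}.$$
Then $\Lambda$ is a complex-linear operator on $P_d$, and $U,U'$ are real subspaces of $P_d$.

**Lemma III.4.** *We have $\Lambda U\subset U'$. The real space*
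$$A=\{w\in P_d:\ \Lambda w\in U+\mathbb C\psi\}$$
*contains $U'$, $\mathbb C\psi$ and the complex constants. Moreover, $\operatorname{span}_{\mathbb C}\{\psi,\Lambda\psi\}=\operatorname{span}_{\mathbb C}\{p,q\}$.*

*Proof.* The first inclusion holds because $T$ is real. The constants lie in $A$ because $T1=0$. Since $\mathbf iq=\psi-p$ and $\mathbf ip=\mathbf i\psi+q$,
$$\operatorname{span}_{\mathbb C}\{p,q\}\subset U+\mathbb C\psi.\tag{7}$$

We have $x^d\psi(1/x)=\kappa x^d+x+\mathbf i$, so $T\psi=[p/(x-\mathbf i)]$. Thus $(x-\mathbf i)T\psi$ has degree at most $d$ and agrees with $p$ modulo $x^d$. It therefore equals $p+\mu q$ for some $\mu\in\mathbb C$. This nonzero polynomial vanishes at $\mathbf i$, whereas $\psi(\mathbf i)=\kappa\ne0$. This proves the last assertion, and (7) gives $\mathbb C\psi\subset A$.

Finally, let $r\in P_{d-1}^{\mathbb R}$ and $r^\flat(x)=x^{d-1}r(1/x)$. For $w=(x-\mathbf i)r$ we have $x^dw(1/x)=-\mathbf i(x+\mathbf i)r^\flat$. The same reasoning gives
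$$(x-\mathbf i)Tw\in-\mathbf i[pr^\flat]+\mathbb Cq.$$
Hence $\Lambda(e^{\mathbf i\pi/4}w)\in\varepsilon[pr^\flat]+\mathbb Cq\subset U+\mathbb C\psi$. $\square$

**Lemma III.5.** *The polynomials $\psi,\Lambda\psi,\dots,\Lambda^d\psi$ form a basis of $P_d$.*

*Proof.* See Section V-D. $\square$

Since $p$ and $q$ are linearly independent, $U\cap\mathbb C\psi=\{0\}$. Let $\Pi:U+\mathbb C\psi\to U$ be the real-linear projection along $\mathbb C\psi$. By Lemma III.4, $\Pi\Lambda^2$ maps $U$ to itself, and it is $\varepsilon^2$ times a fixed operator. Fix a norm on $P_d$, and fix $\varepsilon$ so small that
$$\|\Pi\Lambda^2|_U\|<1.\tag{8}$$

We now pass to the controller canonical basis of linear systems theory. Let $z^s+\alpha_1z^{s-1}+\dots+\alpha_s$ be the characteristic polynomial of $\Lambda$, and set
$$\psi_0=\psi,\qquad\psi_{k+1}=\Lambda\psi_k+\alpha_{k+1}\psi\quad(0\le k\le d).\tag{9}$$
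By Lemma III.5, $\psi_0,\dots,\psi_d$ is a basis of $P_d$. By the Cayley–Hamilton theorem, $\psi_{d+1}=0$.

Let $\xi:(0,1)\to J$ be an affine bijection. Let $\beta(t)$ be either $e^{-1/(t(1-t))}$ or $t^\nu(1-t)^\nu$ with an integer $\nu\ge1$. **The generator** is
$$\phi(k+t)=\beta(t)\,\psi_k(\xi(t)),\qquad0\le k\le d,\quad0<t<1,\tag{10}$$
with $\phi=0$ elsewhere. It is $C^\infty$ for the first choice of $\beta$, and a $C^{\nu-1}$ piecewise polynomial for the second.

### C. A lemma producing ambiguous NC signals

**Lemma III.6.** *Let $\phi$ be any GHC-generator and let $n\ge s$. Let $u,v\in V(\phi)$ have coefficients $a_k,b_k$ such that*

- *$a_k=0$ for $k\le n-s$, and $a_k\ne0$ for some $n-s<k<n$;*
- *$b_k=0$ for $k<n$, and $b_n\ne0$.*

*Then there are NC signals $f,g$ such that $|f|=|g|$ wherever $\Im(u\bar v)=0$, and whose coefficients agree below $n$ and differ at $n$. In particular, $f$ and $g$ are not proportional.*

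*Proof.* Suppose that $\{k:(a_k,b_k)\ne(0,0)\}$ is not linked, and let $j$ be its first element followed by a jump of at least $s$. Then $j\ge n$. Delete all coefficients of $u$ and $v$ after $j$. This leaves both functions unchanged on $(-\infty,j+s)$ and makes them zero elsewhere, so the zero set of $\Im(u\bar v)$ can only grow. We may therefore assume that the index set is linked.

Next add $\sum_{k=0}^{n-s}\phi(\cdot-k)$ to $u$. This sum vanishes on $[n,\infty)$, so $u\bar v$ is unchanged. The index set stays linked, and now $a_0=1$.

Choose a nonreal $\zeta$ such that $a_k+\zeta b_k$ and $a_k+\bar\zeta b_k$ are nonzero whenever $(a_k,b_k)\ne(0,0)$. This excludes only countably many values. By Proposition II.1(c), the signals $f=u+\zeta v$ and $g=u+\bar\zeta v$ are NC. Their coefficients first differ at $n$, and
$$|f|^2-|g|^2=4\,\Im(\zeta)\,\Im(u\bar v).\qquad\square$$

### D. Proof of Theorem III.1

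Let $\phi$ be given by (10).

*Step 1: the GHC and the Riesz property.* Let $w\in P_d$, and suppose that $\Im(w\bar\psi)$ vanishes on a subset of $J$ of positive measure. Then $w\bar\psi=\bar w\psi$ as polynomials, where the bar conjugates coefficients. The polynomials $\psi$ and $\bar\psi$ are coprime and have degree $d$. So $w=c\psi$, and $c$ must be real. Since $\beta>0$ and the $\psi_k$ form a basis, this is the GHC.

The $\phi_k$ are bounded and linearly independent in $L^2(0,1)$. By (1), $\|f\|_{L^2}$ is comparable to $\|\{c_k\}\|_{\ell^2}$, which is the Riesz property.

*Step 2: every $w\in A$ extends to a signal.* Put $w^{(0)}=w$ and
$$w^{(j+1)}=\begin{cases}\Pi\Lambda w^{(j)},&j\text{ even},\\ \Lambda w^{(j)},&j\text{ odd}.\end{cases}$$
By Lemma III.4 this is well defined, and
$$w^{(j)}\in U\ \ (j\text{ odd}),\qquad w^{(j)}\in U'\ \ (j\ge2\text{ even}).\tag{11}$$
Since $w^{(2j+1)}=(\Pi\Lambda^2)^jw^{(1)}$, the sequence decays exponentially by (8).

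In both cases $w^{(j+1)}-\Lambda w^{(j)}\in\mathbb C\psi_0$. By (9), the $\psi_{k+1}$-coordinate of $w^{(j+1)}$ therefore equals the $\psi_k$-coordinate of $w^{(j)}$ for $0\le k<d$. So there is a single exponentially decaying sequence $(a_l)_{l>n-s}$ with
$$w^{(j)}=\sum_{k=0}^da_{n+j-k}\psi_k\qquad(j\ge0).$$
The signal $S_w=\sum_{l>n-s}a_l\phi(\cdot-l)\in V(\phi)$ satisfies
$$S_w(n+j+t)=\beta(t)\,w^{(j)}(\xi(t)),\qquad j\ge0,\quad0<t<1.\tag{12}$$

*Step 3: matching the samples.* Enlarge $\Gamma$ to exactly $s+1=d+2$ points. Lemma III.3 gives a nonzero $G$ of the form (6) that vanishes on $\xi(\Gamma-n)$. With $\omega=-1+\mathbf i\sigma$, define
$$w=e^{\mathbf i\pi/4}\Big((x-\mathbf i)r+\frac{-\lambda_2+\mathbf i\lambda_1}{\omega}\Big),\qquad z=e^{\mathbf i\pi/4}\,\bar\omega\,\psi.$$
Both lie in $A$ by Lemma III.4. By (5), on the real line,
$$\Im(w\bar z)=F_\sigma r+\Im\big((-\lambda_2+\mathbf i\lambda_1)(p-\mathbf iq)\big)=G.$$
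Moreover $w\notin\mathbb C\psi$. Otherwise $G$ would be a nonzero multiple of $p^2+q^2$, which has no real zeros.

*Step 4: conclusion.* Put $u=S_w$ and $v=S_z$. Since $w\notin\mathbb C\psi_0$ and $z$ is a nonzero multiple of $\psi_0$, their coefficients satisfy the hypotheses of Lemma III.6. The function $\Im(u\bar v)$ vanishes

- on $(-\infty,n]$ and at the integers, because $v$ does;
- on $\Gamma$, by (12) and Step 3;
- on each $(n+j,n+j+1)$, $j\ge1$, by (11) and (12), because $w^{(j)}\overline{z^{(j)}}$ is real when both polynomials lie in $U$ or both lie in $U'$.

Lemma III.6 now gives the required $f$ and $g$. $\square$

### E. Proof of Proposition III.2

Suppose that $X$ has at most $4s-4$ points in $(n,n+s)$, and put $v=\phi(\cdot-n)$. The signals
$$u=\sum_{|k-n|<s}a_k\phi(\cdot-k),\qquad\Re a_n=0,$$
form a real space of dimension $4s-3$. So some nonzero $u$ of this form satisfies $\Im(u\bar v)=0$ on $X$. There are three cases.

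1. If $a_k\ne0$ for some $k<n$, Lemma III.6 applies to $(u,v)$.
2. If $v$ vanishes on $X\cap(n,n+1)$, it applies to $(\phi(\cdot-n+s-1),v)$, since the product of these two functions vanishes on $X$.
3. Otherwise, a point of $X\cap(n,n+1)$ at which $v\ne0$ gives $\Im a_n=0$, so $a_n=0$. The first index $n'$ with $a_{n'}\ne0$ then lies in $(n,n+s)$, and Lemma III.6 applies to $(v,u)$ with $n'$ in place of $n$.

In each case $X$ is not a simultaneous PLS set. $\square$

**Remark III.7.** Let $\phi$ be any GHC-generator and $n\ge s$. Suppose that $c_n$ must be found, for all NC signals, from the earlier coefficients and the samples in $(n,n+1)$ alone. Then the least possible number of samples is $2s-1$.

Sufficiency follows as in Section II-D from the case $L=1$ of Lemma II.6. For necessity, take at most $2s-2$ points in $(n,n+1)$ and repeat the argument above with the indices $n-s<k\le n$. This space has dimension $2s-1$. Case 3 would force $u=0$, so Lemma III.6 applies at the index $n$.

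## IV. Conclusion

Under the GHC, three random samples per unit interval almost surely determine a given NC signal [1]. We have shown that a set determining all NC signals needs exactly $s+2$ samples per unit interval in the worst case over GHC-generators supported in $(0,s)$, $s\ge3$ (Theorems II.2 and III.1). Random sets and suitable $2$-periodic sets attain this number.

Individual generators can do better. When $\rho(\phi)\le2$, the optimal SD lies between $4-3/s$ and $4$. We have not closed this gap, and we make no claim about stability or efficient reconstruction.

## V. Appendix

We use three standard facts from real algebraic geometry [12].

- A semialgebraic set has the same dimension as its Zariski closure.
- A proper algebraic subset of an irreducible real algebraic set has smaller dimension.
- If a semialgebraic map has image of dimension at most $k$ and fibers of dimension at most $l$, then its domain has dimension at most $k+l$.

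### A. Proof of Lemma II.4

We may replace $Y$ by its Zariski closure. The regular points form a Borel set, because the measure of $\{t:F_j(y,t)=0\}$ is a Borel function of $y$. The set of bad tuples $(t_1,\dots,t_M)$ is thus the projection of a Borel set, and so it is Lebesgue measurable.

We use induction on $M$. For $M=0$ the set $Y$ is empty. For $M\ge1$, discard the irreducible components of $Y$ that contain no regular point, and choose a regular point in each remaining component.

For almost every $t_M$, the polynomial $F_M(\cdot,t_M)$ is nonzero at all the chosen points. Its zero set $Y'$ in the remaining components then has dimension less than $M-1$. The induction hypothesis, applied to $Y'$ and $F_1,\dots,F_{M-1}$, shows that the section of the bad set at $t_M$ is null. Fubini's theorem completes the proof. $\square$

### B. Proof of Lemma II.6

The functions $h_0,\dots,h_\ell$ depend only on
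$$(a_{1-s},\dots,a_\ell;\ b_1,\dots,b_\ell).$$
The admissible values of these parameters form a semialgebraic set $Z_\ell$ of dimension $4\ell+2s$.

The substitution $a\mapsto\lambda(a+\tau b)$, with $\lambda>0$ and $\tau\in\mathbb R$, multiplies every $h_j$ by $\lambda$. For each admissible pair, exactly one such substitution achieves
$$\Re a_0=0,\qquad\sum_{k<0}|a_k|^2=1.\tag{13}$$
Let $Y\subset Z_\ell$ be semialgebraic and invariant under these substitutions, and let $Y^*$ be its part satisfying (13). Then $Y$ is semialgebraically homeomorphic to $Y^*\times(0,\infty)\times\mathbb R$, so $\dim Y^*=\dim Y-2$. It suffices to exclude pairs that satisfy (13).

By Proposition II.1(a), $h_0\ne0$ a.e. for every admissible pair. We distinguish two cases.

*Case 1: $h_0,\dots,h_{L-1}$ are all nonzero a.e.* We have $\dim Z_{L-1}^*=4L+2s-6$. Apply Lemma II.4 with each $h_j$ repeated $M_j$ times. By (4), almost every choice of the $\Gamma_j$ excludes all such pairs.

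*Case 2: for some $1\le\ell<L$, the function $h_\ell$ is the first to vanish on a set of positive measure.* Apply Lemma II.5 to the real span of $\{\Im(u\bar v):u,v\in W\}$. Then $h_\ell=0$ a.e. on some $E\in\mathcal E$. There are only countably many pairs $(\ell,E)$, so we may fix one. Put
$$Y=\{(a,b)\in Z_\ell:\ u_\ell\in R_E(v_\ell)\}.$$
This set is invariant. It is semialgebraic because vanishing a.e. on $E$ imposes finitely many linear conditions on $h_\ell$.

Let $B$ be the set of $(b_1,\dots,b_\ell)\in\mathbb C^\ell$ with $\dim R_E(v_\ell)\ge2$. It is the set where the real-linear map $u\mapsto\Im(u\bar v_\ell)|_E$ has rank at most $2s-2$, so it is real algebraic.

The set $B$ is a proper subset of $\mathbb C^\ell$. Indeed, let $b_\ell\to+\infty$ with the other entries fixed. Then $v_\ell/b_\ell\to\phi_0$. At $\phi_0$ the rank is $2s-1$ by Proposition II.1(b), and rank is lower semicontinuous. Hence $\dim B\le2\ell-1$.

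The entries $a_{1-s},\dots,a_\ell$ consist of the $s$ coordinates of $u_\ell$ and $\ell$ further complex numbers. The equality $v_\ell=0$ is possible only for $\ell\ge s$, and it forces $s$ of the entries $b_1,\dots,b_\ell$ to vanish. This gives the following upper bounds.

| Range of $b$ | Dimension of this range | $\dim R_E(v_\ell)$ |
|---|---|---|
| $b\notin B$ | $2\ell$ | $1$ |
| $b\in B$, $v_\ell\ne0$ | $2\ell-1$ | $\rho(\phi)$ |
| $v_\ell=0$ | $2\ell-2s$ | $2s$ |

In each row the sum is at most $2\ell+m-3$. Adding $2\ell$ for the remaining entries of $a$ and subtracting $2$ for (13), we obtain
$$\dim Y^*\le4\ell+m-5<m\ell\le M_0+\dots+M_{\ell-1}.$$
The strict inequality holds because $(m-4)(\ell-1)\ge0$.

For the pairs under consideration, $h_0,\dots,h_{\ell-1}$ are nonzero a.e. Lemma II.4 therefore excludes all of them for almost every choice of $\Gamma_0,\dots,\Gamma_{\ell-1}$. $\square$

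### C. Proof of Lemma III.3

The $d+2$ polynomials $F_\sigma,xF_\sigma,\dots,x^{d-1}F_\sigma,q,p$ have distinct degrees, so they are linearly independent. It suffices to find $\sigma$ for which their collocation determinant at the given points vanishes.

Write $\kappa=\theta^{-d}$ and $x=\eta/\theta$ with $\theta>0$. Up to nonzero constant factors, the polynomials become
$$\eta^j\big(\eta^{d+1}+\sigma\eta+\theta^2\eta^{d-1}+\theta\big)\ \ (0\le j<d),\qquad\eta^d,\qquad1+\theta\eta^{d-1}.\tag{14}$$
Let $\Delta(\sigma,\theta;\eta_1,\dots,\eta_{d+2})$ be their collocation determinant divided by $\prod_{i<j}(\eta_j-\eta_i)$. This is a polynomial in all its variables. When every $\eta_i$ equals $1$, it is a fixed positive multiple of the Wronskian of (14) at $1$.

Set $\theta=0$, and add $\sigma$ times the last function in (14) to the preceding one. After a fixed permutation, the list becomes $\eta^d+\sigma$ times
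$$1,\ \eta,\ \dots,\ \eta^d,\ (\eta^d+\sigma)^{-1}.$$
Put $\gamma(y)=(1+y^d)^{-1}$. For $\sigma>0$ we have $(\eta^d+\sigma)^{-1}=\sigma^{-1}\gamma(\sigma^{-1/d}\eta)$. Therefore
$$\Delta(\sigma,0;1,\dots,1)=C_d\,(1+\sigma)^{d+2}\,\sigma^{-1-(d+1)/d}\,\gamma^{(d+1)}(\sigma^{-1/d}),\tag{15}$$
where $C_d\ne0$ depends only on $d$.

Near $0$ we have $\gamma(y)=1-y^d+\cdots$. Since $d\ge2$, two integrations by parts give
$$\int_0^\infty y\,\gamma^{(d+1)}(y)\,dy=\gamma^{(d-1)}(0)=0.$$
As $\gamma$ is not a polynomial, $\gamma^{(d+1)}$ takes both signs on $(0,\infty)$. So there are $\sigma_+,\sigma_->0$ at which (15) is positive and negative, respectively.

By continuity there are $\theta>0$ and $\delta>0$ such that
$$\Delta(\sigma_+,\theta;\eta_1,\dots,\eta_{d+2})>0>\Delta(\sigma_-,\theta;\eta_1,\dots,\eta_{d+2})$$
for all $\eta_i\in[1,1+\delta]$. For each choice of points, the intermediate value theorem gives a $\sigma$ with $\Delta=0$. Take $\kappa=\theta^{-d}$ and $J=(1/\theta,(1+\delta)/\theta)$. $\square$

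### D. Proof of Lemma III.5

We first prove an elementary case of the linear analogue of Vosper's theorem (cf. [13]).

*Claim. If $N\subset\mathbb C[x]$ is a subspace of dimension $k\ge1$ and $\dim(N+xN)\le k+1$, then $N=DP_{k-1}$ for some polynomial $D$.*

This is clear for $k=1$. For $k\ge2$, the space $N'=\{w\in N:xw\in N\}$ has codimension at most one in $N$. It contains no element of maximal degree in $N$, so $\dim N'=k-1$. Since $N'+xN'\subset N$, induction gives $N'=DP_{k-2}$. Then $N\supset DP_{k-1}$, and the dimensions agree. This proves the claim.

Let $K=\operatorname{span}_{\mathbb C}\{\Lambda^j\psi:j\ge0\}$. By the Cayley–Hamilton theorem it suffices to show that $K=P_d$.

Let $K'$ be the complex span of $K\cap U$. By Lemma III.4, $K'$ contains $p$ and $q$, and hence $\psi$ and $\Lambda\psi$. For $w\in K\cap U$ the same lemma gives
$$\Lambda^2w\in K\cap(U+\mathbb C\psi)=(K\cap U)+\mathbb C\psi\subset K'.$$
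So $K'$ is invariant under $\Lambda^2$, and $K'=K$.

Thus both $K$ and $N=TK$ are spanned by real polynomials. We have $(x-\mathbf i)N=\Lambda K\subset K$, and conjugating coefficients gives $(x+\mathbf i)N\subset K$. Hence $N+xN\subset K$. Also $K=\mathbb C\psi+\Lambda K$, so $\dim K\le k+1$, where $k=\dim N\ge1$.

The claim now gives $N=DP_{k-1}$, and therefore $K=DP_k$. The polynomial $D$ divides the coprime polynomials $p$ and $q$, so it is constant. Since $q\in K$ has degree $d$, we conclude that $K=P_d$. $\square$
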